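# Detecting disorder in randomly incomplete spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tracy-Widom distribution can be deformed by giving the matrix a random scale (disorder), or by keeping each eigenvalue independently with a fixed probability $0<f<1$. We ask how much of the first deformation can be seen after the second. For the Gaussian ensembles with $0<\beta\le2$, which include GOE and GUE, the Fisher information of all the surviving levels about the scale is of order $N^{4/3}$, against $N^2$ for a complete spectrum. Disorder of relative width $o(N^{-2/3})$ is therefore undetectable, and a shift $a$ changes the law of the limiting incomplete edge by at most $C|a|$ in total variation. GSE behaves differently: distinct translates of its incomplete edge are mutually singular, and its information is of larger order than $N^{4/3}$.

## I. Introduction

In 2008, Bohigas, de Carvalho and Pato described two mechanisms that deform the Tracy-Widom (TW) distribution [1]. In the first, an $N\times N$ Gaussian matrix is divided by $\sqrt{\xi/\bar\xi}$, where $\xi$ is an independent positive variable with mean $\bar\xi$ and standard deviation $\sigma$. TW survives this disorder when $\sigma/\bar\xi\ll N^{-2/3}$. In the second, which comes from the theory of missing levels [2], each eigenvalue is kept with probability $f$. The two mechanisms were treated separately.

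Much has since been learned about incomplete spectra. The tails of their largest level were obtained in [3], and their mesoscopic linear statistics, in the unitary case, in [4]. Closest to our subject, Claeys and Glesner described a determinantal process conditioned on an incomplete sample [5]. For the shifted Airy process, the likelihood of such a sample was related to the cylindrical KdV equation when finitely many levels are kept [6]. A complete edge is known to determine parameters of the underlying model [7]. The general problem of deciding whether two determinantal measures are mutually singular was posed by Olshanski [8]. None of these works bounds what can be inferred about the scale from a fixed fraction of the levels.

Here we apply both mechanisms and ask: *can the disorder be detected from the incomplete spectrum?* A complete spectrum gives its scale with precision $1/N$, through $\operatorname{tr}H^2$. The largest surviving level gives it with precision $N^{-2/3}$. The question is whether the other surviving levels, which remain strongly correlated, improve on this. The answer turns out to depend on the symmetry class.

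Let $X=\{x_1,\dots,x_N\}$ have density proportional to

$$|\Delta(X)|^\beta e^{-\theta NL/2},\qquad L=\sum_ix_i^2,\qquad \theta=\beta/2,\tag{1}$$

where $\Delta$ is the Vandermonde determinant. The limiting support is $[-2,2]$. Fix $0<f<1$ and let $Y$ be the unlabelled set of surviving levels. Constants may depend on $\beta$, $f$ and the order of a moment, but never on $N$. The Fisher information of the family $e^uY$ about $u$ is

$$I_N=(\theta N)^2\operatorname{Var}\mathbb E[L\mid Y].\tag{2}$$

For a complete spectrum it would be $2N+\beta N(N-1)$. Our main result is that, for large $N$,

$$cN^{4/3}\le I_N\le CN^{4/3}\qquad(0<\beta\le2).\tag{3}$$

Integrating the score gives $d_{TV}(e^uY,Y)\le\frac12|u|\sqrt{I_N}$ for the total variation distance between the laws. Hence (3) implies, for any law of $\xi$,

$$d_{TV}\Big(Y/\sqrt{\xi/\bar\xi},\;Y\Big)\le CN^{2/3}\,\sigma/\bar\xi\qquad(0<\beta\le2).\tag{4}$$

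In these ensembles, disorder with $\sigma/\bar\xi\ll N^{-2/3}$ thus escapes every test, however small the fraction of missing levels.

Recall that the largest of the points $N^{2/3}(x_i-2)$ converge jointly in law for every $\beta>0$ [9]. Let $\mu_a$ be the law of the limiting point process, thinned and then shifted by $a$. We show that

$$d_{TV}(\mu_a,\mu_0)\ \begin{cases}\le C|a|,&0<\beta\le2,\\[2pt] =1,&\beta=4,\ a\ne0.\end{cases}\tag{5}$$

These statements are linked. Taking $u=aN^{-2/3}/2$ and using lower semicontinuity of the distance,

$$d_{TV}(\mu_a,\mu_0)\le\tfrac14|a|\,\liminf_{N\to\infty}N^{-2/3}\sqrt{I_N}.\tag{6}$$

The left side is positive for $a\neq0$, since the process has a largest point. This proves the lower bound in (3). Equation (6) also shows that the upper bound in (3) gives the first line of (5), and that the second line gives $I_N/N^{4/3}\to\infty$ for GSE. It remains to prove that upper bound (Secs. II–V) and the second line of (5) (Sec. VI).

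We shall use the tridiagonal model of Dumitriu and Edelman [10]. Take an $n\times n$ Jacobi matrix with independent entries, the diagonal ones standard normal and the square of the $k$th off-diagonal one Gamma distributed with shape $\alpha(n-k)$. Its eigenvalues have density proportional to $|\Delta|^{2\alpha}e^{-\sum\lambda_i^2/2}$. The squared first components of its eigenvectors are independent of them and Dirichlet$(\alpha,\dots,\alpha)$.

## II. Gaussian ensembles as mixtures

Let $0<\beta\le2$ and $s=1-\theta$. In this section the levels are multiplied by $\sqrt{\theta N}$, so that the weight is $e^{-x^2/2}$.

Consider the semi-infinite Jacobi matrix $T$ with independent diagonal entries $b_k$ and off-diagonal entries $a_k>0$ given by

$$b_k\sim\mathcal N(0,s),\qquad a_k^2\sim s\,\mathrm{Gamma}(c_k/s),\qquad c_k=k-s\min(k,N).\tag{7}$$

For $s=0$ this means $b_k=0$ and $a_k^2=k$. By Carleman's criterion, $T$ has almost surely a unique spectral measure $\nu$ at the first basis vector. Given $T$, draw $N$ points from the determinantal law proportional to

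$$\Delta(X)^2\prod_i\nu(dx_i).\tag{8}$$

We claim that, *after averaging over $T$, these points form the Gaussian ensemble of index $\beta$.*

The construction is suggested by the fact that averaging over a multiplicative chaos produces a factor $|\Delta|^{-2s}$. The matrix with $c_k=k$ was studied in [11], and its circular analogue was identified with a chaos by Chhaibi and Najnudel [12]. Fyodorov and Le Doussal used ensembles of negative index to compute moments of such measures [13]. Our proof is algebraic and uses none of these results.

Let $p_j=\sum_ix_i^j$, with $p_0=N$. Integration by parts gives, for polynomials $F$ in the $p_j$ and $k\ge0$,

$$\langle p_{k+1}F\rangle_{\theta,N}=\Big\langle\Big(\theta\!\!\sum_{i+j=k-1}\!\!p_ip_j+(1-\theta)kp_{k-1}\Big)F+\sum_{l\ge1}l\,p_{l+k-1}\frac{\partial F}{\partial p_l}\Big\rangle_{\theta,N}.\tag{9}$$

This recursion defines all averages as polynomials in $(\theta,N)$. By analyticity they are the true averages whenever $N$ is a positive integer and $\theta>-1/N$. The substitution $p_j\to-\alpha(-1/\alpha)^{j/2}p_j$ turns the recursion for $(1/\alpha,-\alpha n)$ into the one for $(\alpha,n)$. This is the known $\beta\leftrightarrow4/\beta$ duality [14].

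For the moment take $c_k=k-sN$ in (7), and define expectations for arbitrary $(s,N)$ through

$$\mathbb Eb_k^{2j}=(2j-1)!!\,s^j,\qquad \mathbb Eb_k^{2j+1}=0,\qquad \mathbb Ea_k^{2j}=c_k(c_k+s)\cdots(c_k+(j-1)s).$$

The moments $\nu_j$ of $\nu$ are polynomials in the $b_k$ and $a_k^2$. They satisfy

$$N(N-1)\cdots(N-l+1)\,\mathbb E[\nu_{j_1}\cdots\nu_{j_l}]=\Big\langle\sum_\pi\prod_{\gamma\in\pi}(-1)^{|\gamma|-1}(|\gamma|-1)!\,p_{j(\gamma)}\Big\rangle_{-s,N},\tag{10}$$

where $\pi$ runs over the partitions of $\{1,\dots,l\}$ and $j(\gamma)=\sum_{i\in\gamma}j_i$.

Both sides of (10) are polynomials in $(s,N)$, so it suffices to check it at $s=-1/\alpha$, $N=-\alpha n$, with $\alpha>0$ and $n$ a positive integer. There $c_k/s=\alpha(n-k)$, and all positive moments of $a_n^2$ vanish. The $\nu_j$ therefore have the joint moments of $s^{j/2}\sum_iq_i\lambda_i^j$ in the tridiagonal model, with Dirichlet weights $q_i$. Writing the $q_i$ as normalized Gamma variables, whose cumulants are $(k-1)!\,\alpha$, gives

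$$\alpha n(\alpha n+1)\cdots(\alpha n+l-1)\;\mathbb E_q\prod_{k=1}^l\sum_iq_i\lambda_i^{j_k}=\sum_\pi\prod_{\gamma\in\pi}(|\gamma|-1)!\,\alpha\,p_{j(\gamma)}(\lambda).$$

Multiplying by $(-1)^ls^{\sum j_k/2}$ and applying the duality proves (10).

Now let $N$ be a positive integer, $l=N$ and $0<s<1/N$. The sum over $\pi$ in (10) is the sum of $x_{i_1}^{j_1}\cdots x_{i_N}^{j_N}$ over distinct indices. Thus $\mathbb E\nu^{\otimes N}$ has the moments of the ensemble of index $-2s$. Weight both by $\Delta^2$. The index becomes $2-2s=\beta$. On the other side,

$$\int\Delta^2d\nu^{\otimes N}=N!\prod_{k<N}a_k^{2(N-k)},$$

so that $c_k$ becomes $k-sN+s(N-k)_+$, its value in (7). The claim follows, in the sense of moments, for $s<1/N$.

Finally, the average of a symmetric polynomial under (8) is a matrix element in the exterior product of the first $N$ basis vectors. It is therefore a polynomial in finitely many $b_k$ and $a_k^2$, and its expectation is a polynomial in $s$. The equality of moments extends to all $0\le s<1$. Since the Gaussian ensemble is determined by its moments, the claim is proved.

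## III. Fluctuations of the mixture

From now on $X$ and $T$ are coupled as above. Put $\bar L=\mathbb E[L\mid T]$. The aim of this section is the bound

$$|\operatorname{Cov}(F(X),\bar L-sL)|\le CN^{-1/3}\sqrt{\operatorname{Var}F(X)}\qquad\text{for all }F\in L^2,\tag{11}$$

in the scale (1). It is trivial for $s=0$, so let $0<s<1$.

We begin in the scale of Sec. II. Cut $T$ down to its upper $n\times n$ corner $T_n$, with $n>N$ and eigenvalues $\lambda_i$. The points drawn from $T_n$ by (8) are $N$ of these eigenvalues, which we call marked.

The law of $T_n$ has density proportional to $\prod_{k<n}a_k^{-2\min(k,N)}$ with respect to the law with $c_k=k$. Read from the last row, the latter is $\sqrt s$ times the tridiagonal model with $\alpha=1/s$. The squared first and last components of the eigenvectors obey

$$q_iq_i'=\prod_{k<n}a_k^2\Big/\prod_{j\ne i}(\lambda_i-\lambda_j)^2,$$

and the marked set is $X$ with probability $\Delta(X)^2\prod_{\lambda_i\in X}q_i\big/\prod_{k<N}a_k^{2(N-k)}$. When these factors are multiplied, all the $a_k$ cancel. Integrating out the $q_i'$ leaves a gas with density proportional to

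$$\prod_{i<j}|\lambda_i-\lambda_j|^{\beta_{ij}}\prod_ie^{-\lambda_i^2/2s},\tag{12}$$

where $\beta_{ij}=2/s-2$ if at least one of the two points is marked, and $\beta_{ij}=2/s$ otherwise.

For $\eta=\operatorname{Im}w>0$, let $G(w)=\sum_i(\lambda_i-w)^{-1}$, and let $G_X$ be the same sum over the marked points. Integration by parts with $\partial=\sum_i(\lambda_i-w)^{-1}\partial/\partial\lambda_i$ gives the loop equation

$$\mathbb E[F(Q+R)]=s\,\mathbb E[\partial F],\tag{13}$$

$$Q=G^2+wG+n,\qquad R=-(1-s)G'-2sGG_X+sG_X^2+sG_X'.$$

We treat it by the moment method of [15]. Put $b=\sqrt{w^2-4n}$ with $\operatorname{Im}b>0$, and $V=G-(b-w)/2$. Then $Q=V(V+b)$ and $\operatorname{Im}(V+b)\ge\operatorname{Im}b/2$. Wherever $\operatorname{Im}b\ge c|b|$, it follows that $|Q|\ge c'|V|(|V|+|b|)$.

Suppose either that there are no marked points, or that $N$ is fixed, $n\to\infty$ and $w$ stays in a compact set. In the second case only, constants may depend on $N$. With $\Theta=(|V|+|b|)/\eta$ we have $|R|\le C\Theta$ and $|\partial Q|+|\partial\bar Q|\le C\Theta^2$. The choice $F=Q^{p-1}\bar Q^p$ in (13) and Hölder's inequality give $\|Q\|_{2p}\le C\|\Theta\|_{2p}$. Hence

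$$\|V(w)\|_p\le C_p/\eta\qquad\text{for every }p.\tag{14}$$

Without marked points, (12) is the Gaussian ensemble of index $2/s$, and the argument works for every $s>0$. Let $m$ be the Stieltjes transform of the semicircle, $m^2+wm+1=0$, and let

$$\Omega=\{w:\ \operatorname{Im}w>0,\ |w|\le2\}.$$

For any fixed index, in the scale (1), we have recovered the local law of [15]:

$$\Big\|\frac1N\sum_i\frac1{x_i-w}-m(w)\Big\|_p\le\frac{C_p}{N\eta}.\tag{15}$$

It holds within hyperbolic distance one of $\Omega$, because $\sqrt{w^2-4}$ maps the half-plane to itself and $\Omega$ into the sector $\pi/4\le\arg\le3\pi/4$.

We also need to control the levels outside $[-2,2]$. For $N^{-2/3}\le\eta\le1$, (15) bounds the $L^p$ norm of the number of levels with $2<|x|\le2+\eta$ by $CN\eta^{3/2}$. The probability of a level with $|x|>2+\eta$ is at most $C\exp[-c(N^{2/3}\eta)^{3/4}]$, and the normalized one-point density is at most $e^{-cNx^2}$ for large $|x|$ ([15], Corollary 1.6 and Eq. (2.10)). Summing over dyadic $\eta$, we get, for every fixed index and all $k,p$,

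$$\Big\|\sum_{|x_i|>2}\big(1+N(|x_i|-2)^{3/2}\big)^k\Big\|_p\le C_{k,p}.\tag{16}$$

Return to the marked gas and let $n\to\infty$ with $N$ fixed, following Johansson's method [16]. By (14) and Cauchy's formula, $G=i\sqrt n+O(1)$ and $G'=O(1)$ in every $L^p$. Setting $U=V-sG_X$, we have $Q+R=2i\sqrt n\,U+O(1)$, so that

$$\mathbb E[FU(w)]=\frac{s\,\mathbb E[\partial F]}{2i\sqrt n}+O(n^{-1/2}\|F\|_2).$$

For $F$ a function of $X$ with polynomially bounded gradient, this tends to zero. Next use

$$\partial G(w')=-\frac{d}{dw'}\frac{G(w)-G(w')}{w-w'},$$

which is valid for $w'$ in either half-plane. It gives

$$\mathbb E[U(w)U(w')]\to0,\qquad\mathbb E[U(w)\overline{U(w')}]\to-\frac s{(w-\bar w')^2}.\tag{17}$$

Let $\Phi(x)=\int\omega(dw)/(x-w)$, with $\omega$ a complex measure compactly supported in the upper half-plane. Put $\psi=\operatorname{Re}\Phi$ and $\psi(X)=\sum_i\psi(x_i)$. Then $W=\operatorname{tr}\psi(T_n)$ equals $s\psi(X)$, plus a constant, plus a noise. The noise is asymptotically uncorrelated with the above functions of $X$. By (17) and the formula for the Bergman kernel of the half-plane, its variance tends to

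$$\mathcal E=\frac s{2\pi}\int_{\operatorname{Im}x<0}|\Phi'(x)|^2\,d^2x.$$

Since $W$ is a function of $T_n$, we have $\operatorname{Var}(\bar L-W)=\operatorname{Var}(L-W)-\mathbb E\operatorname{Var}(L\mid T_n)$ for large $n$. Each joint moment of $X$ and $\bar L$ is unaffected by the truncation once $n$ is large. Therefore

$$|\operatorname{Cov}(F(X),\bar L-s\psi(X))|^2\le\operatorname{Var}F(X)\,\big[\operatorname{Var}(L-s\psi(X))+\mathcal E-\mathbb E\operatorname{Var}(L\mid T)\big].\tag{18}$$

This holds first for polynomials $F$, and then for all $F\in L^2$ by density.

Equation (18) keeps its form under a change of scale. From here on both $X$ and $T$ are taken in the scale (1). For $2\le E\le2+N^{-2/3}$ choose

$$\Phi(x)=\tfrac12\big(x-\sqrt{x^2-E^2}\big)^2 .$$

This is the Cauchy transform of a density on $[-E,E]$, so we may apply (18) to $\Phi(x-i\epsilon)$ and let $\epsilon\to0$. It maps the lower half-plane one-to-one onto a slit disc of radius $E^2/2$, whence $\mathcal E=sE^4/8=2s+O(N^{-2/3})$. On the real axis,

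$$\psi(x)=x^2-E^2/2-h(x),\qquad h(x)=|x|\sqrt{(x^2-E^2)_+}.$$

We have $\operatorname{Var}L=2/\theta+O(1/N)$. The conditional variance is the squared Hilbert-Schmidt norm of the off-diagonal block of $T^2$, so

$$\mathbb E\operatorname{Var}(L\mid T)=\mathbb E\,a_N^2\big[a_{N-1}^2+a_{N+1}^2+(b_N+b_{N+1})^2\big]=2+O(1/N).$$

The bracket in (18) is thus

$$(2\theta+2s-2)+2s\theta\operatorname{Cov}(L,h(X))+s^2\operatorname{Var}h(X)+O(N^{-2/3}),$$

and its leading term vanishes. By (16), $\|h(X)\|_2\le CN^{-1/3}$. Differentiating under dilations gives

$$\operatorname{Cov}(L,h(X))=(\theta N)^{-1}\,\mathbb E\sum_ix_ih'(x_i).$$

The average of $xh'(x)$ over $E$ is at most $CN^{1/3}|x|^3\mathbf 1_{|x|>2}$. So, by (16) again, this covariance is $O(N^{-2/3})$ for some $E$. For that $E$ the bracket is $O(N^{-2/3})$, and (11) follows.

## IV. Revealing the levels one by one

We now condition on $T$ and study what $Y$ adds to it. Give each level an independent time, uniform in $[0,1]$, and let $Y_t$ be the set of levels with time at most $t$. Then $Y=Y_f$.

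Let $P_t$ be the orthogonal projection in $L^2(\nu)$ onto the polynomials of degree less than $N$ that vanish on $Y_t$, and let $K_t$ be its kernel. Given $T$ and the history up to $t$, the remaining levels are determinantal with kernel $K_t$, as is clear from (8); see also [5]. Put

$$\rho_t(dy)=K_t(y,y)\nu(dy)\le\rho_0(dy),\qquad k_y=K_t(\cdot,y)/\sqrt{K_t(y,y)}.$$

A new level appears at $y$ at rate $\rho_t(dy)/(1-t)$, and $P_t$ then jumps by $-k_y\otimes k_y$. Since $\int k_y\otimes k_y\,d\rho_t=P_t$, the operator $P_t/(1-t)$ is a martingale. Martingales of conditional kernels also appear in [17].

For a martingale $S$ that is the compensated sum of jumps $j_t(y)$, the Burkholder-Rosenthal inequality [18] gives, for $p\ge2$ and stopping times $\tau\le f$,

$$\mathbb E\sup_{t\le\tau}|S_t-S_0|^p\le C\,\mathbb E\int_0^\tau\Big[\Big(\int|j_t|^2d\rho_t\Big)^{p/2}+\int|j_t|^pd\rho_t\Big]dt.\tag{19}$$

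We bound the jumps by hyperbolic geometry. As long as $P_t\neq0$, let $B$ be the orthonormal polynomial of highest degree in its range, and let $A=(1-P_t)xB$. The Christoffel-Darboux formula reads

$$K_t(x,y)=\frac{A(x)B(y)-B(x)A(y)}{x-y}=A(x)A(y)\,\frac{M_t(x)-M_t(y)}{x-y}.\tag{20}$$

Here $M_t=-B/A$ is the Stieltjes transform of the spectral measure of $P_txP_t$ at $B$. It maps the upper half-plane to itself. Let $d$ be the distance for the metric $|dw|/\operatorname{Im}w$, and define

$$\kappa_t(w)=\frac{|K_t(w,w)|}{K_t(w,\bar w)}=\frac{|M_t'(w)|\operatorname{Im}w}{\operatorname{Im}M_t(w)},\qquad J_t(w,y)=\frac{|K_t(w,y)|^2}{K_t(w,\bar w)K_t(y,y)}.$$

Thus $\kappa_t\le1$ is the hyperbolic derivative of $M_t$. Also $J_t\le1$ and $\int J_t(w,y)\rho_t(dy)=1$.

With $\Pi(w,y)=\operatorname{Im}w/|w-y|^2$, Eq. (20) gives

$$J_t(w,y)=\frac{\Pi(w,y)}{M_t'(y)\,\Pi(M_t(w),M_t(y))}.$$

The function $\log\Pi(\cdot,y)$ is $1$-Lipschitz for $d$. Hence, integrating along the geodesic from $w$ to $w'$,

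$$J_t(w,y)\le J_t(w',y)\,\frac{\Pi(w,y)}{\Pi(w',y)}\,\exp\int_w^{w'}\kappa_t .\tag{21}$$

If $w'$ is on the geodesic ray from $w$ to $y$, the ratio of the $\Pi$'s equals $e^{-d(w,w')}$. So contraction along this ray makes the influence of $y$ at $w$ small.

A convenient coordinate is $\zeta=(w-2)/(w+2)$, in which $\Omega$ is the convex set $\operatorname{Re}\zeta\le0$ and $m=(\sqrt\zeta-1)/(\sqrt\zeta+1)$. Write $|\zeta|=e^{-u}$, and let $\ell$ be the distance to the arc $|w|=2$, so that $\sin\arg\zeta=1/\cosh\ell$. The hyperbolic derivative of $m$ is $\kappa_*=\cos(\frac12\arg\zeta)$. On $\Omega$,

$$r(w):=N\operatorname{Im}w\operatorname{Im}m(w)\asymp Ne^{-3|u|/2-\ell},\qquad\kappa_*\le\min(2^{-1/2},2e^{-\ell}).\tag{22}$$

By Harnack's inequality, $\log r$ is $2$-Lipschitz. For real $y\neq\pm2$, let $y^*$ be the point of the arc with the same $u$ as $y$. If $|y|>2$ and $w\in\Omega$, then $|\zeta(w)-\zeta(y)|^2\ge|\zeta(w)|^2+\zeta(y)^2$, and so

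$$\Pi(w,y)/\Pi(y^*,y)\le1/\cosh d(w,y^*).\tag{23}$$

Let $e_w$ be the unit vector proportional to $K_0(\cdot,\bar w)$. Define

$$\delta_t(w)=\sup_{t'\le t}\ \max_{e,e'\in\{e_w,e_{\bar w}\}}\Big|\frac{\langle P_{t'}e,e'\rangle}{1-t'}-\langle e,e'\rangle\Big|.$$

Call $w\in\Omega$ *good at time $t$* if the three numbers $|M_0-m|/\operatorname{Im}m$, $|\kappa_0-\kappa_*|$ and $\delta_t$ are at most $1/100$ at $w$. Otherwise call it bad. We shall prove that, for every $k$,

$$\mathbb P(w\text{ is bad at time }f)\le C_k\,r(w)^{-k}\qquad(w\in\Omega).\tag{24}$$

We may assume $r=r(w)\ge1$. Consider first $t=0$. For $s>0$, the matrix $T_N$ read from its last row is the tridiagonal model with $\alpha=\theta/s$, in the scale (1). If $\lambda_i$ are its eigenvalues and $\gamma_i$ are independent Gamma variables normalized to mean one, then

$$(M_0-m)\,\frac1N\sum_i\gamma_i=\frac1N\sum_i\Big(\frac1{\lambda_i-w}-m\Big)+\frac1N\sum_i(\gamma_i-1)\Big(\frac1{\lambda_i-w}-m\Big).$$

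By (15) and the moment inequality for independent sums, the right side has $L^p$ norm at most $Cr^{-1/2}\operatorname{Im}m$. Cauchy's formula gives the same bound for $\eta$ times its derivative. Also $\sum\gamma_i\ge N/2$ except with probability $e^{-cN}$. This proves the required estimate at time zero.

For $s=0$, Hermite's equation gives $(M_0-m)(M_0-1/m)=M_0'/N$. Since $|M_0'|\le\operatorname{Im}M_0/\eta$ and $\operatorname{Im}(1/m)<0$, we get $|M_0-m|\le1/(N\eta)$, with the same conclusion.

For positive times, note that $\kappa_t\le\kappa_*+0.03$ at a good point. Hyperbolic derivatives of self-maps are Lipschitz with an absolute constant, by Cauchy's estimates in the disc. We can therefore fix a uniformly separated net $\mathcal N\subset\Omega$, of small enough mesh, such that

$$\kappa_t\le\kappa_*+\tfrac1{10}\le\tfrac9{10}\quad\text{wherever a nearest net point is good.}\tag{25}$$

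We include in $\mathcal N$ the points $w_j$ with $\zeta=ie^{-j}$, $j\in\mathbb Z$.

Let $D_t$ be the distance from $w$ to the bad net points. By (21), (23) and (25),

$$J_t(w,y)\le\begin{cases}Ce^{-D_t/10},&|y|\le2,\\ Ce^{-D_t/10}+C\,[r(y^*)/r(w)]^{1/20},&|y|>2.\end{cases}$$

The martingales in $\delta_t(w)$ have jumps $|j_t(y)|\le CJ_t(w,y)$, and $\int J_td\rho_t=1$. So for $q\ge2$,

$$\int|j_t|^qd\rho_t\le Ce^{-(q-1)D_t/10}+Cr(w)^{-q/20}\int_{|y|>2}r(y^*)^{q/20}\rho_0(dy).$$

The last integral has bounded moments, by (16), (22) and Jensen's inequality. Equation (19) now yields

$$\mathbb E\,\delta_t(w)^p\le Cr(w)^{-p/20}+C\int_0^t\sum_{w'\in\mathcal N}e^{-p\,d(w,w')/20}\,\mathbb P(w'\text{ is bad at time }t')\,dt'.$$

Let $\Psi(t)=\sup_{w\in\Omega}r(w)^k\,\mathbb P(w\text{ is bad at time }t)$, which is finite because $r\le N$. A ball of radius $\ell$ contains $O(e^\ell)$ net points, and $r(w')^{-k}\le r(w)^{-k}e^{2kd(w,w')}$. Choosing $p/20>2k+1$ and applying Markov's inequality gives

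$$\Psi(t)\le C+C\int_0^t\Psi(t')\,dt'.$$

Gronwall's lemma proves (24).

## V. From the bulk to the edge

Consider the martingale

$$S_t=\sum_{y\in Y_t}y^2+\operatorname{tr}(P_tx^2P_t)-\bar L,$$

which is the conditional expectation of $L-\bar L$ at time $t$. We show that

$$\|S_f\|_2\le CN^{-1/3}.\tag{26}$$

The estimate (24) is weak near the edges, so we introduce a cutoff there and then sum over its position.

Put $r_j=Ne^{-3|j|/2}$ and fix an integer $1\le n\le\frac23\log N$, so that $r_n\ge1$. For real $y$, let $j=j(y)$ be $u(y)$ rounded towards zero and truncated to $[-n,n]$. Call $y$ *stray* if $|y|>2$ and $|u(y)|<n$. All other $y$ satisfy $|y|\le5$. Consider three conditions:

(a) The net points nearest to the region $|u|\le n$, $\ell\le0.9\log(Ne^{-3|u|/2})$ of $\Omega$ are good.

(b) $\int_{\rm stray}(1+N(|y|-2)^{3/2})^{10}\rho_0(dy)\le1$.

(c) $\|xP_0\|\le10$.

Let $\mathcal G_n$ be the event that they hold up to time $f$. For every $k$,

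$$\mathbb P(\mathcal G_n^c)\le C_k\,r_n^{-k}.\tag{27}$$

Indeed, (a) involves $O(r_j)$ points with $|u-j|\le1$, each with $r\ge cr_j^{1/10}$, so (24) applies. Condition (b) is covered by (16), since $N(|y|-2)^{3/2}\ge r_n$ for stray $y$. Condition (c) fails with probability $O(e^{-cN})$, by (7).

We work on the event that the conditions hold at time zero. Let $\tau$ be the first time one of them fails, or $f$ if none does. For $t<\tau$ and $y$ not stray,

$$J_t(w_j,y)\le C(r_n/r_j)^{0.81}.\tag{28}$$

This is trivial if $|j|=n$. Otherwise $|y|<2$. Apply (21) from $w_j$ to $y^*$, which costs at most $e^2$, and then along the ray towards $y$ for a length $0.9\log r_j-O(1)$. On that ray $1-\kappa_t\ge0.9-2e^{-\ell}$, by (22) and (25), and (28) follows.

Next we bound the jumps of $S$. Write $a=\|A\|\le10$. From (20) and the relations $P_txA=a^2B$ and $P_txB=xB-A$, the jump at $y$ is

$$y^2-\langle x^2k_y,k_y\rangle=-\frac{A(y)^2-2yA(y)B(y)+a^2B(y)^2}{K_t(y,y)}.$$

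By (c), the value of $M_t$ at $w_0=2i$ lies in a fixed compact subset of the half-plane. Then (20) gives

$$\frac{A(y)^2+B(y)^2}{K_t(y,y)}\le C(1+y^2)J_t(w_0,y).$$

Put $v=e_{w_0}$ and $\iota_t(y)=|\langle k_y,v\rangle|^2=\|P_tv\|^2J_t(w_0,y)$. Since $w_0$ is good, $\|P_tv\|$ is bounded below, and

$$|\text{jump of }S\text{ at }y|\le C(1+|y|)^3\,\iota_t(y).\tag{29}$$

To compare $w_0$ with $w_j$, introduce

$$\chi_t(j)=|\langle P_tv,e_{w_j}\rangle|+|\langle P_tv,e_{\bar w_j}\rangle|,\qquad Z_t=\sum_{|j|\le n}(r_n/r_j)^{8/5}\chi_t(j)^8 .$$

By (20), $[x,y]=(x-y)K_t(x,y)$ is a $2\times2$ determinant. It therefore obeys the Plücker relation

$$[y,w_0][w_j,\bar w_j]=[y,w_j][w_0,\bar w_j]-[y,\bar w_j][w_0,w_j].$$

For $j=j(y)$, a computation in the coordinate $\zeta$ bounds the cross-ratio

$$\frac{|y-w_j|\,|w_0-\bar w_j|}{|y-w_0|\,|w_j-\bar w_j|}\le\sqrt2 .$$

Since $w_j$ is good, $K_t(w_j,\bar w_j)\ge cK_0(w_j,\bar w_j)$. The Plücker relation then gives

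$$\iota_t(y)\le C\chi_t(j)^2J_t(w_j,y)\le CZ_t^{1/4}(r_j/r_n)^{2/5}J_t(w_j,y).\tag{30}$$

The initial value of $Z$ is read from (20) and the Schwarz-Pick lemma:

$$\chi_0(j)\le\frac{2\cosh\frac12d(M_0(w_0),M_0(w_j))}{\cosh\frac12d(w_0,w_j)}.$$

Here $d(w_0,w_j)=|j|$. The distance between the images is at most $|j|/2+C$, because both points are good and $m$ is a Möbius transform of $\sqrt\zeta$. Thus $\chi_0(j)^2\le C(r_j/N)^{1/3}$, and

$$Z_0\le C(r_n/N)^{4/3}.$$

By (28) and (30), $\iota_t(y)\le CZ_t^{1/4}$ unless $y$ is stray. For any unit vector $e$, the jumps of $\langle P_tv,e\rangle/(1-t)$ satisfy $|j_t(y)|^2\le C\iota_t(y)|\langle k_y,e\rangle|^2$, while $\int|\langle k_y,e\rangle|^2d\rho_t\le1$. Using (b) for the stray part, the bracket in (19) with $p=8$ is at most $CZ_t$. The weights in $Z_t$ have a bounded sum, so Gronwall's lemma gives

$$\mathbb EZ_{t\wedge\tau}\le C(r_n/N)^{4/3}.\tag{31}$$

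For $S$ itself, (28), (30) and $\int J_td\rho_t=1$ give

$$\int_{\text{not stray}}\iota_t^2\,d\rho_t\le CZ_t^{1/2}\sum_{|j|\le n}(r_j/r_n)^{0.8-0.81}\le CZ_t^{1/2}.$$

Together with (29) and (b), this bounds the bracket in (19) with $p=4$ by $CZ_t$. By (31),

$$\|S_f\mathbf 1_{\mathcal G_n}\|_4\le C(r_n/N)^{1/3}.$$

We now split the probability space according to the largest $n$ for which $\mathcal G_n$ holds. The event following the largest admissible $n$ is taken to be empty, which is consistent with (27) because $r_n$ is bounded there. Since $L$ is a rescaled chi-square variable, $\|S_f\|_4\le2\|L-\mathbb EL\|_4\le C$. Hölder's inequality and (27) give

$$\|S_f\|_2\le C\,\mathbb P(\mathcal G_1^c)^{1/4}+C\sum_n(r_n/N)^{1/3}\,\mathbb P(\mathcal G_{n+1}^c)^{1/4}\le CN^{-1/3}.$$

This is (26).

The two estimates can now be combined. Let $F$ be a square-integrable function of $Y$. Given $X$, the thinning is independent of $T$. Writing $\theta L=(L-\bar L)+(\bar L-sL)$, we find

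$$\theta\operatorname{Cov}(F,L)=\operatorname{Cov}(F,S_f)+\operatorname{Cov}\big(\mathbb E[F\mid X],\,\bar L-sL\big).$$

By (26) and (11), both terms are at most $CN^{-1/3}\sqrt{\operatorname{Var}F}$. The choice $F=\mathbb E[L\mid Y]$ gives

$$\operatorname{Var}\mathbb E[L\mid Y]\le CN^{-2/3}.$$

This completes the proof of (3), of (4) and of the first line of (5).

## VI. The symplectic ensemble

For GSE we exhibit a statistic that separates the translates. It uses the oscillations of the level density, which are known to be strong in this class [19].

Up to a fixed change of scale, the edge process is described as follows [20]. Let $K$ be the Airy kernel and $\mathcal A(x)=\int_x^\infty\mathrm{Ai}$, and set

$$\begin{aligned}\mathsf S(x,y)&=K(x,y)-\tfrac12\mathrm{Ai}(x)\mathcal A(y),\\ \mathsf D(x,y)&=-\partial_yK(x,y)-\tfrac12\mathrm{Ai}(x)\mathrm{Ai}(y),\\ \mathsf I(x,y)&=-\int_x^\infty K(t,y)\,dt+\tfrac12\mathcal A(x)\mathcal A(y).\end{aligned}$$

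The density and the connected two-point function are

$$\varrho(x)=\tfrac12\mathsf S(x,x),\qquad\varrho_c(x,y)=\tfrac14\big[\mathsf D(x,y)\mathsf I(x,y)-\mathsf S(x,y)\mathsf S(y,x)\big].$$

Thinning multiplies them by $f$ and $f^2$. As $x\to-\infty$,

$$\mathrm{Ai}(x)=\pi^{-1/2}|x|^{-1/4}\cos\big(\tfrac23|x|^{3/2}-\tfrac\pi4\big)+O(|x|^{-7/4}),$$

while $\mathrm{Ai}'=O(|x|^{1/4})$, $\mathcal A=1+O(|x|^{-3/4})$ and $K(x,x)=\sqrt{|x|}/\pi+O(1/|x|)$. Hence

$$\varrho(x)=\frac{\sqrt{|x|}}{2\pi}-\frac14\mathrm{Ai}(x)+O(1/|x|).\tag{32}$$

To bound $\varrho_c$, take $y<x\le-2$. Insert $K(t,y)=[\mathrm{Ai}(t)\mathrm{Ai}'(y)-\mathrm{Ai}'(t)\mathrm{Ai}(y)]/(t-y)$ in the integral defining $\mathsf I$. Integrate by parts with the primitives $1-\mathcal A$ and $\mathrm{Ai}$, and split the range at $t=x/2$. This gives

$$\Big|\int_x^\infty K(t,y)\,dt\Big|\le C\,\frac{|y|^{1/4}|x|^{-3/4}}{x-y}+C|y|^{-3/4}.\tag{33}$$

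Suppose first that $|y|\le2|x|$, and put $q=1+|x|^{1/2}(x-y)$. Then $|K|\le C|x|^{1/2}/q$ and $|\partial_yK|\le C|x|/q$. For $q\ge2$ this follows from the formula just used. For $q\le2$ it follows from the Cauchy-Schwarz inequality in $K=\int_0^\infty\mathrm{Ai}(x+t)\mathrm{Ai}(y+t)\,dt$. Moreover $\mathsf I$ is bounded, by the bound on $K$ and by (33) applied at $x+|x|^{-1/2}$.

Suppose next that $|y|\ge2|x|$. Then $K=O(|x|^{-1/4}|y|^{-3/4})$, and Airy's equation and (33) give

$$\mathsf D=\tfrac12\mathrm{Ai}(x)\mathrm{Ai}(y)+O(|x|^{1/4}|y|^{-3/4}),\qquad\mathsf I=\tfrac12\mathcal A(x)\mathcal A(y)+O(|y|^{-3/4}).$$

The term $\frac14\mathrm{Ai}(x)\mathrm{Ai}(y)\mathcal A(x)\mathcal A(y)$ cancels between the two products in $\varrho_c$. Altogether,

$$|\varrho_c(x,y)|\le\begin{cases}C|x|\big/\big(1+|x|^{1/2}|x-y|\big),&|x|\le|y|\le2|x|,\\ C|x|^{1/4}|y|^{-3/4},&|y|\ge2|x|.\end{cases}\tag{34}$$

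Now consider the following sum over the surviving levels:

$$\Sigma_\Lambda=\sum_{-\Lambda\le y\le-2}\frac{\mathrm{Ai}(y)}{|y|^{1/2}\log|y|}.$$

Its mean under $\mu_a$ is computed from $f\varrho(y-a)$. The first term of (32) contributes $O(1)$ after an integration by parts, and the error term is integrable. The second term gives

$$\mathbb E_{\mu_a}\Sigma_\Lambda=-\frac f{8\pi}\int_2^\Lambda\frac{\cos(a\sqrt t)}{t\log t}\,dt+O(1).\tag{35}$$

The integral is $\log\log\Lambda+O(1)$ for $a=0$, and it stays bounded for each fixed $a\neq0$.

For the variance we use only that the summand is $O(|y|^{-3/4}/\log|y|)$, a bound that survives a fixed shift. Levels in a bounded interval contribute $O(1)$ in $L^2$. The diagonal term and the second region of (34) each contribute at most $C\int_2^\infty dt/(t\log^2t)$. In the first region of (34), the integral over $y$ is $O(|x|^{1/2}\log|x|)$. Hence

$$\operatorname{Var}_{\mu_a}\Sigma_\Lambda\le C_a+C_a\int_2^\Lambda\frac{dt}{t\log t}=O(\log\log\Lambda).$$

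It follows that, in $L^2(\mu_a)$ as $\Lambda\to\infty$,

$$\frac{\Sigma_\Lambda}{\log\log\Lambda}\longrightarrow\begin{cases}-f/(8\pi),&a=0,\\0,&a\ne0.\end{cases}\tag{36}$$

Thus $\mu_a$ and $\mu_0$ are mutually singular for $a\ne0$, which is the second line of (5).

The same statistic separates $\mu_0$ from any mixture of its nonzero translates. Take the critical disorder of [1], with $\sigma/\bar\xi=cN^{-2/3}$ and $(\xi-\bar\xi)/\sigma$ asymptotically normal. The edge then converges to such a mixture. For GSE the distance in (4) therefore tends to one, however small $c>0$ may be.

## VII. Conclusion

We have studied the detection of disorder from a spectrum in which a fixed fraction of the levels is missing at random. For $0<\beta\le2$, the surviving levels together determine the scale no better, in order of magnitude, than the largest of them does alone. The exponent $2/3$, found in [1] for the deformation of TW, is then also the threshold for every test. For GSE the incomplete edge retains enough of the order of the spectrum to distinguish any two given positions with certainty.

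We have not determined the order of $I_N$ for GSE. For the other values $\beta>2$ we have only the lower bound that follows from (6). The density oscillations near the $k$th level are expected to have relative size $k^{-2/\beta}$. This suggests that (3) persists for $\beta<12/5$ and that singularity begins exactly at $\beta=4$, but we have no proof of either statement.
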